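\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\DAG}{\textsc{dag}}
\newcommand{\into}[1]{\Rightarrow_{#1}}
\newcommand{\standout}[1]{\medskip\noindent\textbf{#1:}}

\title{Counting Survivors in Run DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slice-based complementation of B\"uchi automata rests on a pruning lemma. Of all the runs that
reach a state, one may keep just one, chosen by looking only at the past, and an accepting run
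still survives. We ask how many runs per state must be kept under other acceptance conditions, and
call the answer the \emph{survivor number} of the condition. Throughout, conditions are
$\omega$-regular, transitions may be uncolored, and an accepting run must take infinitely many
colored transitions.

We prove that the survivor number is one exactly when the complement of the condition is
positional in games, and that a lexicographic comparison of histories then does the pruning. In
the worst case, $r$ Rabin pairs need exactly $r$ survivors, and Muller conditions on $d$ colors
need exactly $\binom{d}{\lfloor d/2\rfloor}$. Beyond one survivor, the correspondence with games
breaks down. For even $d$, the condition that an odd number of the $d$ colors recur has survivor
number $d$, while its complement needs $2^{d/2}(d/2)!$ memory states. Finally, we show that the
survivor number is computable. Deciding whether it is at most a given $k$, for a condition given by a
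nondeterministic B\"uchi automaton, is \textsc{Nexptime}-complete, already for generalized Rabin
conditions.
\end{abstract}

\section{Introduction}

A construction that complements or determinizes an automaton has to account for all of its runs on
an input word. For finite words, two runs that reach the same state are interchangeable, and either
can be forgotten. For infinite words the choice matters. Runs may meet infinitely often, and a
sequence of individually harmless choices may destroy every accepting run.

For B\"uchi automata there is a safe way to choose. It goes back to the trees of Muller and Schupp
\cite{MS95} and the reduced split trees of K\"ahler and Wilke \cite{KW08}. Fogarty, Kupferman,
Wilke, and Vardi \cite{FKWV13} stated it directly on the run \DAG. They record the visits of a run
to accepting states in a binary word, its \emph{profile}, and resolve every meeting in favor of the
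lexicographically larger profile. Their Lemma~3.3 says that an accepting path survives. The rule is
\emph{retrospective}, in that it never consults the unread input. This kind of pruning underlies
determinization constructions \cite{FKVW15,BC18,LP19}, and a simpler form of it serves to
complement finitely ambiguous automata \cite{LVZ20}. Recently, Boja\'nczyk, Casares, Manthe, and
Parys \cite{BCMP26} used one profile for each parity priority to bound the memory of strategies in
certain Borel games.

These works exhibit a rule for a particular kind of condition. They leave open which property of
the condition makes such a rule possible, and what can be done when there is none. To make this
precise, let the \emph{survivor number} $s(W)$ of a condition $W$ be the least $k$ such that the
runs of every automaton with condition $W$ can be pruned retrospectively to $k$ per state without
losing acceptance. The run \DAG{} of an $n$-state automaton can then be replaced, online, by a
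forest of width $kn$. We consider $\omega$-regular conditions on the colors of transitions. We allow
uncolored transitions, and a run that is eventually uncolored is rejecting.

To our knowledge the survivor number has not been studied. The nearest measure is the \emph{width}
of Kuperberg and Majumdar \cite{KM19}. Width belongs to one automaton, counts the states that have
to be tracked, and is computed by solving one finite game. The survivor number belongs to a
condition, counts the histories that have to be kept at a single state, and quantifies over all
automata. In this last respect it resembles the \emph{memory} of an objective in games. Memory is
given by a formula for Muller objectives \cite{DJW97}. For general $\omega$-regular objectives,
Casares and Ohlmann have characterized positionality \cite{CO26} and shown that memory is
computable \cite{CO25}.

In this paper we show that the two notions agree at the value one and diverge above it. First,
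$s(W)=1$ iff the complement of $W$ is positional, and in that case a generalized profile order does
the pruning (Theorem~\ref{thm:one}). Thus the lemma of \cite{FKWV13} extends to all Streett
conditions and fails for two Rabin pairs. Second, we find the exact worst case for Rabin and
Muller conditions (Theorem~\ref{thm:muller}). Third, although $s(W)$ never exceeds the memory of
the complement, it can be linear where that memory is superexponential
(Theorem~\ref{thm:odd}). Fourth, deciding $s(W)\le k$, from $k$ and a nondeterministic B\"uchi
automaton for $W$, is \textsc{Nexptime}-complete (Theorem~\ref{thm:nexp}). All four results rest
on a characterization of $s(W)$ in which automata and input words no longer appear
(Theorem~\ref{thm:sel}).

\section{Preliminaries}

A \emph{condition} is an $\omega$-regular language $W\subseteq C^\omega$ over a finite set $C$ of
colors. We write $\overline W=C^\omega\setminus W$ and $[k]=\{1,\dots,k\}$. A \emph{label} is an
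element of $C_\eps=C\cup\{\eps\}$, where $\eps$ is the empty word. The \emph{output} of a labeled
path is the concatenation of its labels. An infinite path is \emph{accepting} if its output is
infinite and belongs to $W$.

A \emph{$W$-automaton} is a tuple $\A=\langle\Sigma,Q,Q^{in},\Delta\rangle$ with a finite alphabet
$\Sigma$, a finite state set $Q$, initial states $Q^{in}$, and transitions
$\Delta\subseteq Q\times\Sigma\times C_\eps\times Q$. Runs are paths of transitions that start in
$Q^{in}$, and $L(\A)$ is the set of words with an accepting run. The \emph{B\"uchi condition} has
$C=\{1\}$ and $W=\{1^\omega\}$. An ordinary nondeterministic B\"uchi automaton (NBW) takes this
form when transitions into accepting states are labeled $1$ and all others $\eps$.

A \emph{Muller condition} is given by a family $\F$ of nonempty subsets of $C$. It contains the
words whose set of recurring colors is in $\F$, and we identify it with $\F$. A \emph{generalized
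Rabin pair} $(B;G_1,\dots,G_l)$ accepts the sets that avoid $B$ and meet every $G_i$. It is a
\emph{Rabin pair} if $l=1$. A (generalized) Rabin condition is a union of such pairs, and a Streett
condition is the complement of a Rabin condition.

\standout{Pruners}
The \emph{nodes} of the run \DAG{} of $\A$ on $w$ are the pairs $(q,i)$ such that some run on the
first $i$ letters of $w$ ends in $q$. A pruner keeps a few of the runs that end in each node.

\begin{definition}
A \emph{$k$-pruner} for $\A$ assigns to each $u\in\Sigma^*$ a set $\Pi(u)$ of runs on $u$, the
\emph{survivors}, such that at most $k$ of them end in each state, and every run in $\Pi(ua)$
extends a run in $\Pi(u)$. An infinite run \emph{survives} if all its finite prefixes are
survivors. The pruner is \emph{sound} if every word in $L(\A)$ has an accepting run that survives.
The \emph{survivor number} $s(W)$ is the least $k\ge1$ such that every $W$-automaton has a sound
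$k$-pruner.
\end{definition}

A pruner may depend on the automaton and on the entire past, and need not be computable.

\standout{Games}
An \emph{arena} is a finite edge-labeled graph without dead ends whose vertices are divided between
Eve and Adam. By the B\"uchi--Landweber theorem \cite{BL69}, if the winning plays form an
$\omega$-regular set, then from each vertex one player has a finite-memory winning strategy. A
language $L\subseteq C^\omega$ is \emph{positional} if, in every arena with labels in $C$, Eve has
one memoryless strategy that enforces $L$ from all vertices from which she can enforce it. We write
$m(\overline W)$ for the least number of memory states that suffices for Eve, in every arena with
labels in $C_\eps$, to avoid accepting plays from any vertex from which she can do so.

Our deterministic parity automata have priorities $0,\dots,2h-1$ on transitions, and accept when
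the least recurring priority is even. Such an automaton is \emph{ordered} if it comes with a total
preorder $\le_x$ on its states for each even priority $x$, such that its language is unchanged when
we add the following \emph{jumps}, which read no input:
\[
p\to p'\text{ with priority }x\ \text{ if }p'<_x p,\qquad
p\to p'\text{ with priority }x+1\ \text{ if }p'\le_x p .
\]
We use the following consequence of the characterization of positionality by
$\eps$-completable automata.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{CO26}}]\label{thm:co}
Every positional $\omega$-regular language is recognized by an ordered deterministic parity
automaton. Positionality is decidable in polynomial time from a deterministic parity automaton.
\end{theorem}

\section{Analyzing Pruners With Selections}

In this section we replace pruners by static choice functions on graphs. We fix a condition $W$
and a number $k\geq1$.

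\subsection{Selections}

A \emph{graph} $H=\langle V,V^{in},E\rangle$ has initial vertices $V^{in}\subseteq V$ and edges
$E\subseteq V\times C_\eps\times V$. It is \emph{rejecting} if no path from $V^{in}$ is accepting.
For $K,M\subseteq V$, write $K\into\gamma M$ if every vertex of $K$ has a $\gamma$-edge into $M$.

\begin{definition}
A \emph{$k$-selection} on $H$ maps each nonempty $M\subseteq V$ to a nonempty set
$f(M)\subseteq M$ of size at most $k$. A \emph{narrow} $k$-selection is defined only when
$|M|\le2k$. The vertices of the graph $H_f$ are the nonempty subsets of $V$ of size at most $k$.
The sets $\{v\}$ with $v\in V^{in}$ are initial. There is a $\gamma$-edge from $K$ to $f(M)$
whenever $K\into\gamma M$ and $f(M)$ is defined. We call $f$ \emph{safe} if $H_f$ is rejecting.
\end{definition}

Along an edge of $H_f$, the vertices of $K$ take a step, other vertices join them, and $f$ decides
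which remain. Choices from sets of vertices also drive Ohlmann's characterization of positionality
\cite{Ohl23}.

\begin{example}\label{ex:two}
Let $\F=\{\{a\},\{b\}\}$, a Rabin condition with two pairs. The graph with initial vertices
$v_a,v_b$ and edges $v_b\xrightarrow{a}v_a\xrightarrow{b}v_b$ is rejecting. If
$f(\{v_a,v_b\})=\{v_a\}$, then $H_f$ has a $b$-loop at $\{v_a\}$. The other choice gives an
$a$-loop. So no $1$-selection is safe.
\end{example}

\begin{lemma}\label{lem:extract}
If $s(W)\le k$, then every finite rejecting graph $H$ has a safe $k$-selection.
\end{lemma}

\begin{proof}
We build an automaton $\A$. Its states are the nonempty sets $K\subseteq V$ of size at most $k$,
and one more state $z$. The sets $\{v\}$ with $v\in V^{in}$ are initial. There is a letter
$\mathit{in}_M$ for each nonempty $M\subseteq V$, and a letter $\mathit{out}_K$ for each state
$K\ne z$. The transitions are as follows.
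\begin{itemize}
\item On every letter, every state other than $z$ has a loop labeled $\eps$.
\item On $\mathit{in}_M$, there is a transition from $K$ to $z$ labeled $\gamma$ whenever
$K\into\gamma M$.
\item On $\mathit{out}_K$, there is a transition from $z$ to $K$ labeled $\eps$.
\end{itemize}
Fix a sound $k$-pruner for $\A$. We construct a word $w$ out of rounds
$\mathit{in}_M\,\mathit{out}_K$, going through all sets $M$ cyclically. Along the way we tag each
survivor with a vertex of $H$, so that a survivor that ends in a state $K\ne z$ has its tag in $K$.

The run of length zero at $\{v\}$ has tag $v$. A survivor that enters $z$ on $\mathit{in}_M$ with
label $\gamma$ replaces its tag by a $\gamma$-successor in $M$. All other transitions keep the tag.
After $\mathit{in}_M$, at most $k$ survivors end in $z$. We choose a nonempty $K\subseteq M$ of
size at most $k$ that contains their tags, and end the round with $\mathit{out}_K$.

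The tags along a surviving infinite run trace a finite or infinite path of $H$ from $V^{in}$ with
the same output. Hence no accepting run survives, and by soundness $w\notin L(\A)$. For each $M$,
let $f(M)$ be a set $K$ such that the round $\mathit{in}_M\,\mathit{out}_K$ occurs infinitely
often. A run on $w$ can imitate any edge of $H_f$ from $K'$ to $f(M)$: it waits in $K'$ for the
next round $\mathit{in}_M\,\mathit{out}_{f(M)}$ and then passes through $z$. So every infinite path
of $H_f$ from an initial vertex has the output of a run on $w$, and $f$ is safe.
\end{proof}

\subsection{From Selections to Pruners}

For the converse we need only one family of graphs, built from the signatures of Emerson and Jutla
\cite{EJ91}. Fix a deterministic parity automaton $\D$ for $\overline W$, with state set $P$ and
priorities $0,\dots,2h-1$. By convention, on the label $\eps$ it stays in place with priority $2h$.

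For a linearly ordered set $Y$, the graph $U(Y)$ has the vertices $(p,n)$ with $p\in P$ and
$n=(n_1,n_3,\dots,n_{2h-1})\in Y^h$. We call them \emph{ranks}. A rank is initial if $p$ is. If
$\D$ moves from $p$ to $p'$ on $\gamma$ with priority $x$, then $(p,n)$ has a $\gamma$-edge to
$(p',n')$ whenever
\[
n_y\ge n'_y\ \text{ for all odd }y\le x,\qquad\text{and}\qquad n_x>n'_x\ \text{ if $x$ is odd.}
\]
Let $U_N=U(\{0,\dots,N\})$. This graph is rejecting: on an accepting path the least recurring
priority $y$ would be odd, and $n_y$ would eventually never increase while decreasing infinitely
often. Every rank has an $\eps$-loop, and
\begin{equation}\label{eq:absorb}
u\xrightarrow{\eps}u'\xrightarrow{\gamma}u''\quad\text{implies}\quad u\xrightarrow{\gamma}u''.
\end{equation}

We store the survivors of an automaton $\A$ in \emph{slots} $(q,j)\in Q\times[k]$. Initially the
slots $(q,1)$ with $q\in Q^{in}$ are occupied. On a letter $a$, a \emph{candidate} for $q'$
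consists of an occupied slot $(q,j)$ and a transition $(q,a,\gamma,q')$. An \emph{update} fills
each slot of each state $q'$ with a candidate for $q'$, or leaves it empty. A pruner is
\emph{finite-state} if a deterministic finite transducer computes its updates from the input.

\begin{lemma}\label{lem:build}
If every $U_N$ has a safe narrow $k$-selection, then every $W$-automaton $\A$ has a sound
finite-state $k$-pruner.
\end{lemma}

\begin{proof}
Consider the game in which, in each round, Spoiler names a letter and Pruner answers with an
update. A \emph{thread} of a play is an infinite sequence of slots, one for each level, each filled
from the previous one. It determines a run. Pruner wins if Spoiler's word is not in $L(\A)$ or some
thread is accepting. This is an $\omega$-regular game, and a finite-memory winning strategy for
Pruner is the pruner we want. Assume, for a contradiction, that Spoiler has a finite-memory winning
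strategy instead. We use it to rank all possible survivors, and then defeat it by selecting ranks.

Enlarge Spoiler's memory so that each memory state $\mu$ determines his next letter, the occupied
slots, and the state of $\D$ after the output of the run in each slot. Define a finite graph $B$.
For each $\mu$ that occurs in a play consistent with the strategy, $B$ has a vertex $(\mu,\sigma)$
for each occupied slot $\sigma$, and a vertex $(\mu,e)$ for each candidate $e$. If $e$ consists of
$\sigma$ and a transition labeled $\gamma$, there is a $\gamma$-edge from $(\mu,\sigma)$ to
$(\mu,e)$. There is an $\eps$-edge from $(\mu,e)$ to $(\mu',\sigma')$ if some update that puts $e$
into $\sigma'$ takes the memory from $\mu$ to $\mu'$. The initial vertices are the
$(\mu_0,\sigma)$, where $\mu_0$ is the initial memory state. All vertices are reachable. Every
infinite path from an initial vertex follows a thread of a play consistent with the strategy, so
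$B$ is rejecting.

Each vertex $v$ of $B$ determines a state $p(v)$ of $\D$, and so each edge has a priority. For odd
$y$, let $n_y(v)$ be the largest number of edges of priority $y$ on a path from $v$ that has no
smaller priority. This number is at most the number $N$ of vertices of $B$, as otherwise some
cycle would have least priority $y$. The map $\rho(v)=(p(v),n(v))$ takes $B$ to $U_N$, preserving
labeled edges and initial vertices.

Let $f$ be a safe narrow $k$-selection on $U_N$. Pruner plays as follows at level $i$, when
Spoiler's memory is $\mu$. For a state $q'$ that has candidates, let $t_1,\dots,t_l$ be the
transitions they use. Let $M_j$ be the set of ranks $\rho(\mu,e)$ of the candidates $e$ that use
$t_j$, so that $1\le|M_j|\le k$. Put
\[
A_0=\emptyset,\qquad A_j=f(A_{j-1}\cup M_j),\qquad K_{q',i+1}=A_l .
\]
For each rank in $A_l$, Pruner puts one candidate of that rank into a slot of $q'$. For
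$q\in Q^{in}$ put $K_{q,0}=\{\rho(\mu_0,(q,1))\}$. By induction, $K_{q,i}$ is defined for every
node $(q,i)$ of the run \DAG, and each of its members has an $\eps$-edge to the rank of an occupied
slot of $q$ at level $i$.

If $t_j$ leads from $q$ to $q'$ with label $\gamma$, then \eqref{eq:absorb} gives
$K_{q,i}\into\gamma M_j$. Hence $(U_N)_f$ contains the path
\[
K_{q,i}\xrightarrow{\gamma}A_j\xrightarrow{\eps}A_{j+1}\xrightarrow{\eps}\cdots
\xrightarrow{\eps}A_l=K_{q',i+1}.
\]
Thus every run on Spoiler's word, whether or not it survives, has the output of a path of $(U_N)_f$
from an initial vertex. Since $f$ is safe, the word is not in $L(\A)$, and Spoiler loses this play.
\end{proof}

A safe selection restricts to a safe narrow one, so the two lemmas give the following.

\begin{theorem}\label{thm:sel}
For every condition $W$ and every $k\ge1$, the following are equivalent.
\begin{enumerate}
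\item $s(W)\le k$.
\item Every finite rejecting graph has a safe $k$-selection.
\item Every $U_N$ has a safe narrow $k$-selection.
\item Every $W$-automaton has a sound finite-state $k$-pruner.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mem}
For every condition $W$, it holds that $s(W)\le m(\overline W)$.
\end{corollary}

\begin{proof}
Given a finite rejecting graph $H$, consider this arena. Adam first moves to a vertex of $V^{in}$,
with label $\eps$. From $v\in V$ he may loop with label $\eps$, or move with label $\gamma$ to any
$M$ such that $\{v\}\into\gamma M$. From $M$, Eve moves with label $\eps$ to an element of $M$. She
avoids accepting plays by always choosing a $\gamma$-successor of $v$. Take a winning strategy with
$m(\overline W)$ memory states, and let $f(M)$ be the set of moves it prescribes at $M$. Given a
path $\{v\},f(M_1),f(M_2),\dots$ of $H_f$ from an initial vertex, Adam can play $v,M_1,M_2,\dots$
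against this strategy with the same output. So $f$ is safe.
\end{proof}

\section{Profiles}

We now determine when one survivor is enough, and describe the pruning explicitly in that case.

\subsection{Limits of Profiles}

A \emph{mark} $\alpha$ is a set of nonempty finite runs. For a run $r$ of length $i$, the
\emph{profile} $\alpha(r)\in\{0,1\}^i$ records which nonempty prefixes of $r$ are in $\alpha$, and
$\#\alpha(r)$ is their number. We compare profiles lexicographically. The next lemma isolates a
limit argument of the kind used in \cite{FKWV13,BCMP26}. The runs in it need not extend one another.

\begin{lemma}\label{lem:limit}
Fix a pruner, a word $w$, and marks $\alpha,\beta$. For each $i$, let $r_i$ be a survivor on the
first $i$ letters of $w$. Suppose that $\#\beta(r_i)$ is bounded, and that
$\alpha(r_{i+1})\ge\alpha(r_i)0$ for almost all $i$, with strict inequality infinitely often. Then
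some surviving run on $w$ has finitely many prefixes in $\beta$ and infinitely many in $\alpha$.
\end{lemma}

\begin{proof}
The words $\xi_i=\alpha(r_i)0^\omega$ are eventually nondecreasing. So they converge letter by
letter to a word $\xi$, and $\xi_i\le\xi$ for large $i$. If $\xi$ had finitely many ones, then for
large $i$ the word $\xi_i$ would contain them all, and would equal $\xi$. This contradicts the
strict increases. By K\"onig's Lemma there is an infinite run each of whose finite prefixes is a
prefix of infinitely many $r_i$. This run survives, its $\alpha$-profile is $\xi$, and the bound on
$\#\beta$ holds for all its prefixes.
\end{proof}

\subsection{Pruning With Profiles}

A \emph{history order} consists of a total preorder on $C_\eps^{\,i}$ for each $i$. A $1$-pruner is
\emph{greedy} for it if it keeps all runs of length zero and, at each later node, keeps a best run
among the one-step extensions of survivors that end there. Ties are broken arbitrarily.

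Suppose that $\D$ is an ordered deterministic parity automaton for $\overline W$. Let $p(r)$ be its
state after the output of the run $r$. Let $\alpha_y$ mark the runs whose last label is a color
that $\D$ reads with priority $y$. The \emph{profile order} of $\D$ goes through
$x=0,2,\dots,2h-2$ in turn, and for each $x$ through the following criteria. The first criterion
that separates two runs decides between them.
\begin{itemize}
\item[$(x.1)$] Prefer the run whose state $p(r)$ is smaller under $\le_x$.
\item[$(x.2)$] Prefer the run with the smaller count $\#\alpha_x(r)$.
\item[$(x.3)$] Prefer the run with the larger profile $\alpha_{x+1}(r)$.
\end{itemize}
For the B\"uchi condition, $\D$ has one state with a loop of priority $1$, and we recover the
lexicographic order of \cite{FKWV13}.

\begin{lemma}\label{lem:greedy}
Every pruner that is greedy for the profile order of $\D$ is sound.
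\end{lemma}

\begin{proof}
Let $\pi$ be an accepting run. Let $r_i$ be the survivor at the $i$th node of $\pi$, and let $r_i'$
extend $r_i$ by the next transition of $\pi$. Then $r_{i+1}$ is at least as good as $r'_i$.

We build a run of $\D$, with jumps, on the output of $\pi$. In step $i$ it moves from $p(r_i)$ to
$p(r_i')$ by reading the color of the transition, if there is one. It then jumps to $p(r_{i+1})$.
The jump has priority $x$ if $(x.1)$ decides between $r_{i+1}$ and $r'_i$, priority $x+1$ if
$(x.2)$ or $(x.3)$ decides, and priority $2h-1$ if the runs tie. In each case the jump exists. The
output of $\pi$ is in $W$ and jumps do not change the language, so the least recurring priority is
an odd number $y=x+1$.

For large $i$, step $i$ has no priority below $y$. Then $r'_i\notin\alpha_z$ for all $z<y$, and no
criterion before $(x.2)$ separates $r_{i+1}$ from $r_i'$. So $\#\alpha_z(r_i)$ is eventually
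constant for $z<x$. The count $\#\alpha_x(r_i)$ is eventually nonincreasing, and hence eventually
constant too. From then on $(x.2)$ does not decide either, and
\[
\alpha_y(r_{i+1})\ \ge\ \alpha_y(r'_i)\ \ge\ \alpha_y(r_i)0 .
\]
If $y<2h-1$, then each late occurrence of priority $y$ makes one of these inequalities strict. If
$y=2h-1$, then each late colored transition of $\pi$ makes the second one strict. Apply
Lemma~\ref{lem:limit} with $\alpha=\alpha_y$ and $\beta=\bigcup_{z<y}\alpha_z$. It gives a
surviving run with infinite output, on which the least recurring priority of $\D$ is $y$. This run
is accepting.
\end{proof}

\begin{theorem}\label{thm:one}
For every condition $W$, the following are equivalent.
\begin{enumerate}
\item $s(W)=1$.
\item $\overline W$ is positional.
\item There is a history order whose greedy pruners are sound for all $W$-automata.
\end{enumerate}
These properties are decidable in polynomial time from a deterministic parity automaton for $W$.
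\end{theorem}

\begin{proof}
Theorem~\ref{thm:co} and Lemma~\ref{lem:greedy} show that (2) implies (3), and (3) clearly implies
(1). Theorem~\ref{thm:co} also gives the last claim. It remains to derive (2) from (1).

Take an arena. For each vertex from which Eve can enforce $\overline W$, take a finite-memory
winning strategy and form the graph of the pairs of a vertex and a memory state that it can reach.
Let $H$ be the disjoint union of these graphs, with their starting pairs as initial vertices and
with an $\eps$-loop added at every vertex. Then $H$ is rejecting, so it has a safe $1$-selection
$f$. For an arena vertex $u$, let $M_u$ be the set of vertices of $H$ that lie over $u$. If
$M_u\neq\emptyset$, write $f(M_u)=\{v_u\}$, and if $u$ is Eve's, let her move at $u$ as she does at
$v_u$.

Consider a play $u_0\xrightarrow{c_0}u_1\xrightarrow{c_1}\cdots$ that starts in her winning region
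and follows this memoryless strategy. Inductively, $\{v_{u_i}\}\into{c_i}M_{u_{i+1}}$. So $H_f$
has the path $\{v_{u_0}\}\xrightarrow{c_0}\{v_{u_1}\}\xrightarrow{c_1}\cdots$. The set $M_{u_0}$
contains an initial vertex $v$, and $H_f$ has an $\eps$-edge from $\{v\}$ to $\{v_{u_0}\}$. Since
$f$ is safe, Eve wins the play.
\end{proof}

\begin{corollary}\label{cor:nbw}
If $W$ is recognized by an NBW with $n$ states, then $s(W)\le n$.
\end{corollary}

\begin{proof}
Run the NBW on the output of a $W$-automaton $\A$. Label a transition of the product $1$ if the NBW
reads a color and enters an accepting state, and $\eps$ otherwise. The product has the B\"uchi
condition, and so it has a sound $1$-pruner. Projecting its survivors gives a sound $n$-pruner for
$\A$.
\end{proof}

\section{Muller Conditions}

\subsection{Worst Cases}

Call sets $X_1,\dots,X_l\in\F$ \emph{independent} if no union of two or more of them is in $\F$.
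The next lemma generalizes Example~\ref{ex:two}.

\begin{lemma}\label{lem:indep}
If $\F$ has $l$ independent sets, then $s(\F)\ge l$.
\end{lemma}

\begin{proof}
Let $1\le k<l$. Take initial vertices $v_1,\dots,v_l$. For each $i$, add a path that lists the
colors of $X_i$ and ends in $v_i$. Its inner vertices are new, and its first edge may start at any
$v_j$ with $j\ne i$. The recurring colors of an infinite path form a union of at least two of the
$X_i$, so this graph $H$ is rejecting. Let $f$ be a $k$-selection and $M=\{v_1,\dots,v_l\}$. Then
$f(M)$ omits some $v_i$. In $H_f$ we can go from $f(M)$, through the singletons of the inner
vertices of the $i$th path, back to $f(M)$. The same route leads from $\{v_j\}$ to $f(M)$ for
$j\ne i$. So $H_f$ has a reachable cycle with color set $X_i$, and $f$ is not safe.
\end{proof}

\begin{theorem}\label{thm:muller}\leavevmode
\begin{enumerate}
\item A Muller condition $\F$ has $s(\F)=1$ iff $\F$ is closed under union. In particular, all
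Streett conditions have survivor number one.
\item The largest survivor number of a Rabin condition with $r\ge1$ pairs is $r$. The same holds
for generalized Rabin conditions.
\item The largest survivor number of a Muller condition on $d\ge1$ colors is
$\binom{d}{\lfloor d/2\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\F$ is closed under union, then its complement is positional \cite{Zie98}, and
Theorem~\ref{thm:one} applies. Otherwise $\F$ has two independent sets. This proves (1).

Running two pruners side by side shows that $s(W\cup W')\le s(W)+s(W')$. The sets accepted by one
generalized Rabin pair are closed under union, which gives the upper bound in (2). The condition
that exactly one of $r$ colors recurs has $r$ Rabin pairs and $r$ independent sets. For (3), the
theorems of Sperner and Dilworth split $\F$ into at most $\binom{d}{\lfloor d/2\rfloor}$ chains,
and a chain is closed under union. The family of all sets of size $\lceil d/2\rceil$ attains the
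bound, since its members are independent.
\end{proof}

\subsection{Survivors That Cooperate}

In the last proof each survivor looks after a fixed part of the condition. Survivors that divide
the work adaptively can do much better.

\begin{theorem}\label{thm:odd}
Let $|C|=d\ge2$ be even, and let $\F$ consist of the subsets of odd size. Then $s(\F)=d$.
\end{theorem}

\begin{proof}
The $d$ sets of size $d-1$ are independent, so $s(\F)\ge d$. For the upper bound, we find a safe
$d$-selection on a finite rejecting graph $H$. We may assume that all vertices are reachable, since
a selection can ignore unreachable vertices in any set that contains a reachable one. Then every
closed walk of $H$ has an even number of distinct colors.

For each color $c$ and each nonempty $M\subseteq V$ we maintain a nonempty set
$F_c(M)\subseteq M$, initially $M$. These sets define a graph $\Gamma$ on the nonempty subsets of
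$V$. It has a $\gamma$-edge from $M$ to $M'$ if, for every $c$, some vertex of $F_c(M)$ has a
$\gamma$-edge into $M'$. Let $\Gamma_c$ be $\Gamma$ without the edges labeled $c$. We keep the
following invariant, which holds initially.
\begin{itemize}
\item[$(*)$] If $M\xrightarrow{\gamma}M'$ lies on a cycle of $\Gamma_c$ and $v\in F_c(M)$, then
every $\gamma$-successor of $v$ in $M'$ belongs to $F_c(M')$.
\end{itemize}

Suppose that the edges of some strongly connected component $Z$ of some $\Gamma_c$ carry a set $X$
of colors of odd size. Let $H_X$ be $H$ restricted to the labels in $X\cup\{\eps\}$. Give its
components distinct numbers that do not increase along edges, and let $\lambda(v)$ be the number of
the component of $v$. For each $M\in Z$, let $\lambda(M)$ be the minimum of $\lambda$ on $F_c(M)$,
and shrink $F_c(M)$ to the vertices that attain it. The graph $\Gamma$ can only lose edges.

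Consider an edge $M\xrightarrow{\gamma}M'$ of $Z$ that lies on a cycle of the new $\Gamma_c$. Take
any $v$ in the new $F_c(M)$ and any $\gamma$-successor $v'\in M'$ of $v$. At least one such pair
exists. By $(*)$, the vertex $v'$ is in the old $F_c(M')$, so
\[
\lambda(M')\le\lambda(v')\le\lambda(v)=\lambda(M).
\]
The same holds for every edge of the cycle, so these are equalities. Hence $v'$ is in the new
$F_c(M')$. The other instances of $(*)$ involve no changed set, so $(*)$ is preserved. Moreover,
some edge of $Z$ has disappeared. Otherwise the equalities would show that a single component of
$H_X$ carries all colors of $X$, and $H$ would have a closed walk with an odd number of colors. So
the process ends, and then every component of every $\Gamma_c$ carries an even number of colors.

We claim that now every closed walk of $\Gamma$ has an even number of colors. Fix a vertex $M$, and
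let $\mathcal X$ be the family of color sets of closed walks through $M$, including the empty walk.
The colors of the component of $M$ in $\Gamma_c$ form the largest member $X_c$ of $\mathcal X$ that
avoids $c$. Its complement $A_c=C\setminus X_c$ contains $c$ and has even size. If $c'\in A_c$,
then $X_c\subseteq X_{c'}$, so $A_{c'}\subseteq A_c$. Thus the relation ``$c'\in A_c$'' is a
preorder on $C$, in which $A_c$ consists of the class of $c$ and all lower classes. By induction,
every class has even size. For $X\in\mathcal X$, the set $C\setminus X=\bigcup_{c\notin X}A_c$ is a
union of classes. So $|X|$ is even, as claimed.

Let $f(M)$ contain one chosen vertex from each $F_c(M)$. If $f(M)\into\gamma M'$, then
$M\xrightarrow{\gamma}M'$ is an edge of $\Gamma$. So every infinite path of $H_f$ has, after its
first edge, the labels of a path of $\Gamma$. By the claim, $f$ is safe.
\end{proof}

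\standout{Analysis}
Neither of our general upper bounds comes close here. The formula of \cite{DJW97} gives
$m(\overline\F)=d(d-2)\cdots2=2^{d/2}(d/2)!$, so Corollary~\ref{cor:mem} is far from tight. Also,
at least $2^{d/2-1}$ union-closed families are needed to write $\F$ as their union. Indeed, take
the complements of the members of one such family, and add a new common point to each. The
resulting sets have even sizes and even pairwise intersections. They therefore span a
self-orthogonal subspace of $\mathbb F_2^{d+1}$, so there are at most $2^{d/2}$ of them, whereas
$|\F|=2^{d-1}$.

\section{Computing the Survivor Number}

\subsection{Selections Given by Tables}

Theorem~\ref{thm:sel} involves infinitely many graphs $U_N$. We reduce them to one finite object
with Ramsey's theorem, in the manner of canonical functions \cite{BPT13}.

The \emph{type} of a finite set of ranks, or of a tuple of such sets, is obtained by renaming the
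numbers that occur in it as $0,1,2,\dots$ in increasing order. A \emph{table} selects between $1$
and $k$ elements from each type of a nonempty set of at most $2k$ ranks. By undoing the renaming,
a table defines a narrow $k$-selection on every $U(Y)$.

\begin{lemma}\label{lem:table}
We have $s(W)\le k$ iff some table is safe on every $U_N$.
\end{lemma}

\begin{proof}
One direction is immediate from Theorem~\ref{thm:sel}. For the other, let $s(W)\le k$ and fix $N$.
A set of at most $2k$ ranks involves at most $r=2kh$ numbers. Take a large $N'$ and a safe narrow
$k$-selection $f$ on $U_{N'}$. Color each $r$-element set $Y\subseteq\{0,\dots,N'\}$ by the
restriction of $f$ to $U(Y)$, renamed to $U_{r-1}$. The number of colors does not depend on $N'$.
By Ramsey's theorem we may assume that there is a homogeneous set of size $N+1+r$. Let $Y_0$
consist of its $N+1$ least elements.

The numbers in a set $M$ of at most $2k$ ranks of $U(Y_0)$ can be padded to an $r$-element set with
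larger elements of the homogeneous set. Renaming the padded set takes $M$ to its type. Hence the
common color gives a table that agrees with $f$ on $U(Y_0)$, and this table is safe on $U_N$. There
are finitely many tables, and a table that is safe on $U_N$ is safe on $U_{N-1}$. So one table
serves for all $N$.
\end{proof}

\begin{lemma}\label{lem:upper}
Given an NBW for $W$ and a number $k$, deciding $s(W)\le k$ is in \textsc{Nexptime}.
\end{lemma}

\begin{proof}
Let the NBW have $n$ states. By Corollary~\ref{cor:nbw} we may assume $k<n$. Construct $\D$ with
$2^{O(n\log n)}$ states and $h=O(n)$ \cite{Pit07}. Tuples of at most three sets, with at most $3k$
ranks in total, have $2^{\mathrm{poly}(n)}$ types. Guess a table $f$.

Let $G$ be the product of $U(\mathbb Q)_f$ with $\D$, where $\D$ reads the labels and supplies
priorities. A finite path involves finitely many numbers. So $f$ is unsafe on some $U_N$ iff $G$
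has a cycle with odd least priority that is reachable from an initial vertex. For $x\le2h$, let
$R_x$ be the set of pairs of vertices of $G$ that are joined by a nonempty path with least priority
$x$. Increasing bijections of $\mathbb Q$ induce automorphisms of $G$, and any two tuples of the
same type are related by one. Hence membership in $R_x$ depends only on the type of the pair and its
two states of $\D$.

We obtain the types of edges by listing the types of pairs $(K,M)$ with $K\into\gamma M$. We then
saturate under the rule $R_x\circ R_y\subseteq R_{\min(x,y)}$, by listing the types of triples.
This computes all $R_x$ in exponential time, and the existence of the cycle can be read off from
them.
\end{proof}

\subsection{From Schedules to Survivors}

For the lower bound we let survivors act as workers who divide jobs among themselves with
incomplete information.

\begin{definition}
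A \emph{job system} has \emph{workers} $t\in[k]$, where $k\ge2$, and a finite set $J$ of
\emph{jobs}. Worker $t$ has a nonempty set $J_t\subseteq J$ and a nonempty list
$R_{t,0},\dots,R_{t,l_t-1}$ of subsets of $J_t$. For each job $c$, the set
$T(c)=\{t\mid c\in J_t\}$ is nonempty. A \emph{context} $o$ gives each worker a \emph{mode}
$o_t\in\{0,\dots,l_t-1\}$. A job $c$ is \emph{open} in $o$ if $c\in R_{t,o_t}$ for all $t\in T(c)$.
Write $o\sim_c o'$ if $o$ and $o'$ agree on $T(c)$. A \emph{schedule} gives each job $c$ a function
$g_c$ from contexts to $T(c)$, constant on each $\sim_c$-class, such that in every context distinct
open jobs get distinct workers.
\end{definition}

\begin{lemma}\label{lem:dqbf}
Deciding whether a job system has a schedule is \textsc{Nexptime}-hard.
\end{lemma}

\begin{proof}
A dependency quantified Boolean formula consists of a CNF formula over $x_1,\dots,x_n$ and
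$y_1,\dots,y_m$, and sets $D_j\subseteq\{x_1,\dots,x_n\}$. It is true if each $y_j$ can be chosen
as a function of the variables in $D_j$ so that all clauses hold for all values of the $x_i$.
Deciding truth is \textsc{Nexptime}-complete \cite{PRA01}. We may assume that $n\geq1$ and that
there is at least one clause.

Take a worker $x_i$ with modes $0,1$ for each $i$, a worker $\sigma$ with one mode for each clause,
and workers $(j,0)$ and $(j,1)$ with a single mode for each $j$. The jobs are as follows.
\begin{itemize}
\item For each $t\in\{\sigma,x_1,\dots,x_n\}$, a job $e_t$ with $T(e_t)=\{t\}$.
\item For each $j$, a job $y_j$ with $T(y_j)=D_j\cup\{(j,0),(j,1)\}$.
\item For each clause $\kappa$, a job $\kappa$ with
$T(\kappa)=\{\sigma,x_1,\dots,x_n\}\cup\{(j,b)\mid y_j=b\text{ satisfies }\kappa\}$.
\end{itemize}
Each set in the list of worker $t$ is all of $J_t$, with two exceptions. The set
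$R_{\sigma,\kappa}$ omits the clauses other than $\kappa$, and $R_{x_i,b}$ omits the clauses
satisfied by $x_i=b$.

The jobs $e_t$ and $y_j$ are always open, and the former occupy $\sigma$ and all $x_i$. So a
schedule gives job $y_j$ to a worker $(j,1-b)$, where $b$ is a function of the modes of $D_j$. We
read $b$ as the value of $y_j$. The only other job that can be open is the clause named by the mode
of $\sigma$, and it is open iff no $x_i$ satisfies it. A worker is free for it iff the value of
some $y_j$ satisfies it, and its choice of worker may depend on the whole context. Thus a schedule
exists iff the formula is true.
\end{proof}

We turn a job system into a Muller condition $\F$. The colors are the jobs and new colors
$z_1,\dots,z_k$. Let $S_t=J_t\cup\{z_t\}$. Call a set \emph{$t$-mixed} if it is contained in $S_t$
but in none of the sets $R_{t,j}$. Let $\F$ consist of the singletons of jobs and the $t$-mixed
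sets for all $t$. This is a generalized Rabin condition with $|J|+k$ pairs, and it has an NBW of
polynomial size.

\begin{lemma}\label{lem:yes}
If the job system has a schedule, then $s(\F)\le k$.
\end{lemma}

\begin{proof}
For a worker $t$, let $\beta_t$ mark the runs whose last label is a color outside $S_t$. Define the
mark $\alpha_t$ inductively. The \emph{$t$-mode} of a run $r$ is $\#\alpha_t(r)\bmod l_t$. A
one-step extension of a run of $t$-mode $j$ is in $\alpha_t$ if its last label is a color outside
$R_{t,j}$. A run with finitely many prefixes in $\beta_t$ and infinitely many in $\alpha_t$ cycles
through all modes, so its recurring colors form a $t$-mixed set. For a job $c$, let $\alpha_c$ mark
the runs whose last label is $c$, and let $\beta_c$ mark those whose last label is another color.

At every node we keep one run for each worker $t$, chosen among the extensions of that worker's
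runs on the previous level. Worker $t$ first minimizes $\#\beta_t$ and then maximizes the
$\alpha_t$-profile. This fixes the $t$-mode for every $t$, and hence a context $o$ at the node. If
$t=g_c(o)$ for an open job $c$, then $t$ breaks ties by first minimizing $\#\beta_c$ and then
maximizing the $\alpha_c$-profile. Remaining ties are broken arbitrarily.

Let $\pi$ be an accepting run whose recurring colors form the set $X$. Consider a worker $t$ with
$X\subseteq S_t$. Let $r_i$ be its run at the $i$th node of $\pi$, and let $r'_i$ extend $r_i$
along $\pi$. The count $\#\beta_t(r_i)$ is eventually nonincreasing, and hence eventually constant.
From then on, $\alpha_t(r_{i+1})\ge\alpha_t(r_i')\ge\alpha_t(r_i)0$. If one of these inequalities
is strict infinitely often, then Lemma~\ref{lem:limit} gives a surviving accepting run. Otherwise
the $t$-mode along $\pi$ is eventually a constant $o_t$ with $X\subseteq R_{t,o_t}$, and $r'_i$
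eventually ties with $r_{i+1}$ on the first two criteria.

Suppose that the second case holds for all such $t$. Then $X$ is not $t$-mixed for any $t$, so
$X=\{c\}$ for a job $c$. The modes of all workers in $T(c)$ stabilize along $\pi$, and $c$ is
eventually open. Hence $c$ is eventually always given to the same worker. For that worker's runs,
$\#\beta_c(r_i)$ is eventually nonincreasing, and so eventually constant. After that,
$\alpha_c(r_{i+1})\ge\alpha_c(r_i')\ge\alpha_c(r_i)0$, and the second inequality is strict whenever
$\pi$ outputs $c$. By Lemma~\ref{lem:limit}, some surviving run has $c$ as its only recurring
color.
\end{proof}

\begin{lemma}\label{lem:no}
If $s(\F)\le k$, then the job system has a schedule.
\end{lemma}

\begin{proof}
For a large $N$, define a graph $H$ whose vertices are the tuples $(t,o,c,n)$ of a worker $t$, a
context $o$, a job $c\in J_t$, and a number $0\le n\le N$. All vertices are initial. From
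$(t,o,c,n)$ to $(t',o',c',n')$ there is
\begin{itemize}
\item an edge labeled $z_{t'}$, if $t'\ne t$;
\item an edge labeled $c'$, if all of the following hold: $c'$ is open in $o$; $o'\sim_{c'}o$; if
$c'\in J_t$ then $t'=t$; and if $c'=c$ then $n'<n$.
\end{itemize}

We check that $H$ is rejecting. Let $X$ be the color set of a closed walk. It is not the singleton
of a job, since the last coordinate would then decrease at every step. Suppose that
$X\subseteq S_u$ for a worker $u$. If $z_u\in X$, then the walk enters a vertex of worker $u$.
Edges with labels in $J_u$ keep it among the vertices of worker $u$, and no edge labeled $z_u$
starts there, which is a contradiction. So $X\subseteq J_u$. Every edge of the walk then preserves
$o_u$ and has its label in $R_{u,o_u}$, and $X$ is not $u$-mixed.

Let $f$ be a safe $k$-selection on $H$, and let $D=\{(t,c)\mid c\in J_t\}$. For a context $o$ and a
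function $\nu\colon D\to\{0,\dots,N\}$, put
\[
M(o,\nu)=\{(t,o,c,\nu(t,c))\mid(t,c)\in D\}.
\]
Since $k\ge2$, the set $f(M(o,\nu))$ is reachable in $H_f$ by one edge labeled $z_1$. If it had no
vertex of some worker $t$, it would have a loop labeled $z_t$, and $\{z_t\}$ is $t$-mixed. So it
has exactly one vertex of each worker $t$. Let $\varphi_{o,\nu}(t)$ be the job of that vertex.

Color each $\nu$ by the tuple of the functions $\varphi_{o,\nu}$ over all $o$. The number of colors
does not depend on $N$. By the product Ramsey theorem \cite{GRS90}, for large $N$ there is a
monochromatic box $\prod_{(t,c)\in D}Y_{t,c}$ in which each side has as many elements as there are
contexts. On this box we write $\varphi_o$ for $\varphi_{o,\nu}$.

Let $o^0,\dots,o^{l-1}$ be a $\sim_c$-class in which the job $c$ is open, with indices taken modulo
$l$. We claim that some worker $t$ has $\varphi_{o^i}(t)=c$ for all $i$. Otherwise, for each
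$t\in T(c)$ let $d_i(t)$ be the least $d\ge0$ with $\varphi_{o^{i+d}}(t)\ne c$. Choose $\nu_i$ in
the box so that exactly $d_i(t)$ elements of $Y_{t,c}$ are below $\nu_i(t,c)$. Then
\[
f(M(o^i,\nu_i))\into{c}M(o^{i+1},\nu_{i+1}).
\]
Indeed, the vertex of a worker $t\notin T(c)$ can move to any vertex with job $c$ on the right. The
vertex of a worker $t\in T(c)$ can move to the vertex with worker $t$ and job $c$: if its own job
is $c$, then $d_i(t)=d_{i+1}(t)+1$, so the last coordinate decreases as required. Thus $H_f$ has a
reachable cycle labeled only by $c$. This contradicts safety and proves the claim.

Let $g_c$ map the class to a worker given by the claim, and define $g_c$ arbitrarily on the classes
in which $c$ is not open. For every job $c$ that is open in $o$ we have $\varphi_o(g_c(o))=c$. So
distinct open jobs get distinct workers.
\end{proof}

\begin{example}\label{ex:gap}
Let $J_1=\{c,a_1,a_2\}$, $J_2=\{c,b_1,b_2\}$, and $J_3=\{a_1,a_2,b_1,b_2\}$. Workers $1$ and $2$
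have a single mode, with $R_{t,0}=J_t$. Worker $3$ has $R_{3,0}=\{a_1,a_2\}$ and
$R_{3,1}=\{b_1,b_2\}$. Job $c$ must go to worker $2$ in one context and to worker $1$ in the other,
but the two contexts are $\sim_c$-equivalent. So there is no schedule, and $s(\F)\ge4$.

Yet $\F$ has no four independent sets. An independent family has at most one $t$-mixed set for each
$t$, and if it has one, then it has no singleton from $J_t$. Nor does it contain both some
$\{a_i\}$ and some $\{b_j\}$. These restrictions leave room for at most three sets. Thus
Lemma~\ref{lem:indep} is not always tight.
\end{example}

Lemmas~\ref{lem:upper}, \ref{lem:dqbf}, \ref{lem:yes}, and \ref{lem:no} give our last theorem.

\begin{theorem}\label{thm:nexp}
Given an NBW for a condition $W$ and a number $k$, deciding whether $s(W)\le k$ is
\textsc{Nexptime}-complete. It remains so when $W$ is a generalized Rabin condition given by its
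list of pairs.
\end{theorem}

\section{Discussion}

Fogarty et al.\ \cite{FKWV13} found a close relation between retrospective and prospective analyses
of B\"uchi runs. Theorem~\ref{thm:one} shows that this reflects a general fact. For an
$\omega$-regular condition, one can discard all but one past without knowing the future exactly
when the opponent can choose a future without knowing the past. With more survivors the two
problems separate. The memory formula of \cite{DJW97} is a recursion of polynomial depth over sets
of colors, and for generalized Rabin conditions it can be evaluated in polynomial space. By
Theorem~\ref{thm:nexp}, the survivor number has no such formula unless
$\textsc{Pspace}=\textsc{Nexptime}$.

Our upper bounds on the number of survivors also hold when every transition is colored. The lower
bounds use uncolored transitions, which let a run wait, and can fail without them. For instance,
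$W=\{(ab)^\omega\}$ has $s(W)=2$, because it has a two-state NBW and its complement is not
positional. In a fully colored automaton, however, it suffices to keep at each node one run whose
output is a prefix of $(ab)^\omega$, whenever there is one.

We leave two questions open. Our hardness proof uses a succinct presentation of the condition, and
we do not know the exact complexity when $W$ is given by a deterministic parity automaton. And in
view of Example~\ref{ex:gap}, we do not know whether the survivor number of a Muller condition is
bounded by any function of the size of its largest independent family.

\end{document}
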